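\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{example}{\indent Example}
\newtheorem{remark}{\indent Remark}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf An affine barrier function for sampled-data robust control of a single qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Dong, Petersen and Rabitz on sampled-data control of a qubit. The theorem concerns a closed qubit with bounded, time-varying Hamiltonian uncertainties, and states how close to the target eigenstate a corrective pulse must leave the system for the probability of failure to stay below a given level until the next measurement. We exhibit a function that is affine in the state and nondecreasing along every admissible trajectory. Checking this takes one differentiation and one Cauchy--Schwarz inequality in $\mathbf{R}^3$. No optimal control theory, comparison theorem or geodesic distance is used. The proof covers mixed initial states, and an explicit trajectory shows that the condition in the theorem is also necessary. Short proofs are included for the companion theorems on amplitude damping, phase damping and depolarizing decoherence with bounded nonnegative coupling strength.
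\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$\rho_t$, $\mathbf{r}_t=(x_t,y_t,z_t)$ & density operator and its Bloch vector\\
$\sigma_{x},\sigma_{y},\sigma_{z}$ & Pauli matrices\\
$\epsilon$ & bound on the transverse Hamiltonian uncertainty\\
$\Gamma$ & bound on the system-environment coupling strength\\
$p_t$, $p_0$ & probability of failure at time $t>0$, and its allowed level\\
$C_t$, $P_t$ & coherence and purity\\
$\beta$ & fraction of a sampling period reserved for correction\\
$\alpha p_0$ & bound on the probability of failure after correction
\end{tabular}

\section{INTRODUCTION}\label{Sec1}

A qubit with an imperfectly known Hamiltonian drifts away from the state in which it was prepared. Periodic projective measurements can limit this drift, and the design problem is to decide how long one may wait between them. Dong and Petersen formulated the problem in terms of a sliding mode domain and obtained measurement periods for closed two-level systems \cite{DP09}, \cite{DP12}, \cite{DP12b}. Dong, Petersen and Rabitz \cite{DPR} then proposed a scheme with one fixed sampling period, part of which is spent on a corrective pulse after an unfavourable outcome, and also treated three kinds of Markovian decoherence. Improved periods for amplitude and phase damping were later given in \cite{WCD}.

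The central result of \cite{DPR} is its Theorem 6 (we use the numbering of the arXiv version). It relates the accuracy of the corrective pulse to the time that the pulse occupies, for a closed qubit with bounded uncertainties. The proof there treats the uncertainty as a control input. It applies Pontryagin's principle, solves the state and costate equations, excludes singular arcs, and passes from a local comparison of trajectories to a global one.

Shorter proofs can be assembled from the literature on quantum speed limits, since the underlying estimate is of Mandelstam--Tamm type \cite{MT}, \cite{Fleming}. Time-dependent Hamiltonians and general initial states were treated by Pfeifer and Fr\"ohlich \cite{PF}. Two standard arguments apply here.
\begin{itemize}
\item One derives the nonlinear inequality $\dot z\geq-\epsilon\sqrt{1-z^2}$ and integrates it. The right side vanishes and fails to be Lipschitz at $z=\pm1$, and $z=1$ is the target state itself. A further step is therefore needed: a comparison theorem for minimal solutions as in \cite{FGP}, a regularization, or a last exit time argument.
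\item One passes to a frame rotating with the longitudinal field and bounds the speed of the state. One then uses the formula for geodesic distance, the fact that it is at most the length of a path, and the triangle inequality. This is the method of Anandan and Aharonov \cite{AA}; see also \cite{Uhlmann}, \cite{AM}.
\end{itemize}
The elementary spectral argument of \cite{KZ} requires a constant Hamiltonian, which is not the situation here.

The proof in this paper needs neither the nonlinear inequality nor the geometry. For an angle $\phi_t\in(0,\pi)$ increasing at rate $\epsilon$, we show by direct differentiation that
$$V_t=\frac{z_t-\cos\phi_t}{\sin\phi_t}$$
is nondecreasing. The denominator is a known positive function of time and the numerator is affine in the state, so no state requires special treatment. The theorem is the statement that $V_t$ stays nonnegative.

The general devices behind this function are old. Replacing a concave nonlinearity by a tangent line is the quasilinearization of Bellman and Kalaba \cite{BK}. A function that is monotone along all admissible trajectories is a bounding function in the sense of Krotov \cite{Krotov}, or a barrier certificate \cite{PJ}. Barrier certificates have been applied to quantum systems in \cite{LZS}. Our contribution is the explicit function and the resulting proof, which we have not seen elsewhere. We do not claim the speed limit itself as new.

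Section \ref{Sec2} describes the model. Section \ref{Sec3} states the main theorem, its converse, and versions of the four decoherence theorems of \cite{DPR}. Section \ref{Sec4} contains the proofs, which use no result from the papers cited above. Section \ref{Sec5} concludes.

\section{Control problem formulation}\label{Sec2}

Set $\hbar=1$, and let $|0\rangle$ and $|1\rangle$ be the eigenvectors of $\sigma_z$ with eigenvalues $1$ and $-1$. A qubit state has the form $\rho_t=\frac12(I+\mathbf{r}_t\cdot\sigma)$ with $|\mathbf{r}_t|\leq1$. When no control is applied, the Hamiltonian is
\begin{equation}\label{Ham}
H(t)=\tfrac12\,\mathbf{h}_t\cdot\sigma,\qquad
\mathbf{h}_t=\big(\epsilon_x(t),\,\epsilon_y(t),\,1+\omega(t)\big).
\end{equation}
The real functions $\epsilon_x,\epsilon_y,\omega$ are unknown. We call them admissible if they are measurable and satisfy
\begin{equation}\label{bounds}
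\epsilon_x^2(t)+\epsilon_y^2(t)\leq\epsilon^2,\qquad |\omega(t)|\leq\omega
\end{equation}
for given constants $\epsilon>0$ and $\omega\geq0$. The coupling to the environment has measurable strength $\gamma_t=\gamma_0+\delta\gamma_t$, where $|\delta\gamma_t|\leq\gamma\leq\gamma_0$. Thus $0\leq\gamma_t\leq\Gamma:=\gamma_0+\gamma$. These assumptions are in force for all qubit results below.

In Bloch coordinates, the four master equations of \cite{DPR} read as follows.

A) No decoherence, $\dot\rho_t=-i[H(t),\rho_t]$:
\begin{equation}\label{A}
\dot{\mathbf{r}}_t=\mathbf{h}_t\times\mathbf{r}_t,\qquad\text{so that}\qquad
\dot z_t=\epsilon_x(t)y_t-\epsilon_y(t)x_t .
\end{equation}

B) Amplitude damping:
\begin{equation}\label{B}
\dot{\mathbf{r}}_t=\mathbf{h}_t\times\mathbf{r}_t-\gamma_t\big(\tfrac12x_t,\ \tfrac12y_t,\ 1+z_t\big).
\end{equation}

C) Phase damping:
\begin{equation}\label{C}
\dot{\mathbf{r}}_t=\mathbf{h}_t\times\mathbf{r}_t-2\gamma_t(x_t,\ y_t,\ 0).
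\end{equation}

D) Depolarization:
\begin{equation}\label{D}
\dot{\mathbf{r}}_t=\mathbf{h}_t\times\mathbf{r}_t-4\gamma_t\mathbf{r}_t .
\end{equation}
Solutions are Lipschitz in $t$ and remain in the unit ball. Relations involving derivatives are understood to hold almost everywhere.

A measurement of $\sigma_z$ fails, that is, returns $|1\rangle$, with probability $\langle1|\rho_t|1\rangle=(1-z_t)/2$. The coherence is $C_t=x_t^2+y_t^2$ and the purity is $P_t=\tr\rho_t^2=(1+|\mathbf{r}_t|^2)/2$.

\begin{definition}[\cite{DPR}]
Fix $0<p_0<1$, $0<\bar C\leq1$ and $\frac12<\bar P\leq1$. The sliding mode domains for Cases A--D are
$$\mathcal{D}_c=\mathcal{D}_a=\{\rho:\langle1|\rho|1\rangle\leq p_0\},\qquad
\mathcal{D}_p=\{\rho:C\geq\bar C\},\qquad
\mathcal{D}_d=\{\rho:P\geq\bar P\}.$$
\end{definition}

In \cite{DPR}, $\mathcal{D}_c$ contains only pure states. Case A preserves purity, so admitting mixed states only strengthens the result.

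\section{Main Methods and Results}\label{Sec3}

\subsection{No decoherence}

In the scheme of \cite{DPR}, $\sigma_z$ is measured with period
\begin{equation}\label{Tc}
T_c=\frac{\arccos(1-2p_0)}{\epsilon}.
\end{equation}
After the outcome $|0\rangle$, the qubit is left alone for the whole period. After the outcome $|1\rangle$, a pulse of duration $\beta T_c$ reduces the probability of failure to at most $\alpha p_0$, and the qubit is left alone for the remaining time $(1-\beta)T_c$. The main theorem concerns the uncontrolled interval, whose start we take as $t=0$.

\begin{theorem}[{\cite[Theorem 6]{DPR}}]\label{main}
Let $0\leq\alpha\leq1$ and $0\leq\beta<1$ satisfy
\begin{equation}\label{cond}
\alpha\leq\frac{1-\cos[\beta\arccos(1-2p_0)]}{2p_0}.
\end{equation}
In Case A, let the initial state, pure or mixed, satisfy $\langle1|\rho_0|1\rangle\leq\alpha p_0$. Then for all admissible uncertainties and all $t\in[0,(1-\beta)T_c]$ we have $\rho_t\in\mathcal{D}_c$. Equivalently, a measurement of $\sigma_z$ at any such time fails with probability at most $p_0$.
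\end{theorem}

The choice $\alpha=\beta=0$ covers the outcome $|0\rangle$ and gives \cite[Lemma 5]{DPR}. The next result shows that nothing is lost in the estimate.

\begin{proposition}\label{sharp}
In Case A, suppose that $0\leq\alpha\leq1$ and $0\leq\beta<1$ violate (\ref{cond}). Then there are admissible uncertainties and a pure state with $\langle1|\rho_0|1\rangle=\alpha p_0$ whose trajectory leaves $\mathcal{D}_c$ before time $(1-\beta)T_c$. There are also admissible uncertainties for which the trajectory from $|0\rangle$ leaves $\mathcal{D}_c$ immediately after time $T_c$.
\end{proposition}

\subsection{Amplitude damping decoherence}

\begin{theorem}\label{amp}
In Case B, let $0\leq\alpha\leq\beta\leq1$ and $\langle1|\rho_0|1\rangle\leq\alpha p_0$. Then $\rho_t\in\mathcal{D}_a$ for $t\in[0,(1-\beta)\widehat T_a]$, where
$$\widehat T_a=\frac{2p_0}{\Gamma+\sqrt{\Gamma^2+\epsilon^2}}.$$
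\end{theorem}

The period in \cite{DPR} is $T_a=2p_0/(\Gamma+\sqrt{\Gamma^2+4\epsilon^2})<\widehat T_a$. Hence Theorem \ref{amp} contains Theorem 10 of \cite{DPR} and, for $\alpha=\beta=0$, Theorem 7.

\subsection{Phase damping decoherence}

\begin{theorem}\label{phase}
In Case C, let $C_0=1$. Then $\rho_t\in\mathcal{D}_p$ for $t\in[0,\widehat T_p]$, where
$$\widehat T_p=\frac{1-\bar C}{2\Gamma+\sqrt{4\Gamma^2+\epsilon^2}}.$$
This is at least the period of \cite[Theorem 11]{DPR}, namely
$$T_p=\frac{1-\bar C}{4\sqrt2\,\Gamma}\ \ \text{if }\epsilon\leq2\Gamma,\qquad
T_p=\frac{(1-\bar C)\sqrt{\epsilon^2-2\Gamma^2}}{2\epsilon^2}\ \ \text{if }\epsilon>2\Gamma.$$
\end{theorem}

Both outcomes of a $\sigma_x$ measurement restore $C=1$. Measuring $\sigma_x$ at intervals of at most $\widehat T_p$ therefore keeps the state in $\mathcal{D}_p$ at all times. We claim neither optimality for $\widehat T_a$ and $\widehat T_p$ nor an improvement over \cite{WCD}.

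\subsection{Depolarizing decoherence}

\begin{theorem}[{\cite[Theorem 14]{DPR}}]\label{depol}
In Case D, let $\Gamma>0$ and $P_0=1$. Then $\rho_t\in\mathcal{D}_d$ for $t\in[0,T_d]$, where $T_d=-\ln(2\bar P-1)/(8\Gamma)$.
\end{theorem}

Here both outcomes of a $\sigma_z$ measurement restore $P=1$, so the guarantee again extends to all times under periodic sampling.

\subsection{Illustrative example}

\begin{example}
Take the values $p_0=0.01$, $\epsilon=0.2$ and $\beta=0.05$ used in \cite{DPR}. Then $T_c\approx1.0017$, and the right side of (\ref{cond}) is about $2.508\times10^{-3}$. By Proposition \ref{sharp}, the choice $\alpha=2.5\times10^{-3}$ made there is within $0.4\%$ of the largest valid one. With $\Gamma=1$ and $\bar C=0.95$ we get $\widehat T_a\approx0.0099$ and $\widehat T_p\approx0.0125$, compared with $T_a\approx0.0096$ and $T_p\approx0.0088$.
\end{example}

\section{Proof of the Main Results}\label{Sec4}

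\subsection{Proof of Theorem \ref{main}}

\begin{IEEEproof}
Put $\theta=\epsilon T_c=\arccos(1-2p_0)\in(0,\pi)$. The hypotheses give $z_0\geq1-2\alpha p_0\geq\cos\beta\theta$. We must show that $z_\tau\geq\cos\theta$ for $0\leq\tau\leq(1-\beta)T_c$, and by continuity we may take $\tau<(1-\beta)T_c$. For $t\in[0,\tau]$ define
$$\phi_t=\theta-\epsilon(\tau-t)\in(\beta\theta,\theta]\subset(0,\pi),\qquad
V_t=\frac{z_t-\cos\phi_t}{\sin\phi_t}.$$
By the quotient rule and (\ref{A}),
\begin{align}
\dot V_t\,\sin^2\phi_t
&=\epsilon+\dot z_t\sin\phi_t-\epsilon z_t\cos\phi_t \label{quot}\\
&=\epsilon-\big(\epsilon_y(t)\sin\phi_t,\ -\epsilon_x(t)\sin\phi_t,\ \epsilon\cos\phi_t\big)\cdot\mathbf{r}_t\ \geq\ 0,\nonumber
\end{align}
because the displayed vector has length at most $\epsilon$ and $|\mathbf{r}_t|\leq1$. Since $z_0\geq\cos\beta\theta\geq\cos\phi_0$, we have $V_\tau\geq V_0\geq0$. That is, $z_\tau\geq\cos\theta$.
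\end{IEEEproof}

\begin{remark}
The function $V_t$ can be found as follows, although the proof does not depend on this derivation. Replace $\sqrt{1-z^2}$ in the Mandelstam--Tamm inequality by its tangent at $z=\cos\phi_t$, which is $(1-z\cos\phi_t)/\sin\phi_t$. The gap $g_t=z_t-\cos\phi_t$ then obeys the linear inequality $\dot g_t\geq\epsilon g_t\cot\phi_t$, whose integrating factor is $1/\sin\phi_t$.
\end{remark}

\begin{remark}
The proof uses only the equation for $\dot z_t$ and the bound $|\mathbf{r}_t|\leq1$. Both are unchanged in Case C, so Theorem \ref{main} also holds under phase damping of any strength.
\end{remark}

\begin{remark}
The same function works in any finite dimension. Let $\Pi$ be an orthogonal projection, and let $\dot\rho_t=-i[H(t),\rho_t]$ with $H(t)$ Hermitian, bounded and measurable. Assume $\|\Pi H(t)(I-\Pi)\|\leq\epsilon/2$. Put $Z=2\Pi-I$, $z_t=\tr(\rho_tZ)$ and $K=i[H(t),Z]$. Then $\dot z_t=\tr(\rho_tK)$. The operator $K$ is Hermitian and off-diagonal with respect to $\Pi$, so $KZ=-ZK$ and $\|K\|=2\|\Pi H(t)(I-\Pi)\|\leq\epsilon$. The right side of (\ref{quot}) equals $\epsilon-\tr(\rho_tN)$, where
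$$N=\epsilon Z\cos\phi_t-K\sin\phi_t,\qquad
N^2=\epsilon^2\cos^2\phi_t\,I+\sin^2\phi_t\,K^2\leq\epsilon^2I.$$
It is therefore nonnegative, and Theorem \ref{main} holds with $1-\tr(\rho\Pi)$ in place of $\langle1|\rho|1\rangle$. Subspace estimates of this kind were obtained by other methods in \cite{PF}, \cite{AM}.
\end{remark}

\subsection{Proof of Proposition \ref{sharp}}

\begin{IEEEproof}
Take the admissible uncertainties $\omega(t)=0$, $\epsilon_x(t)=\epsilon\cos t$ and $\epsilon_y(t)=\epsilon\sin t$. Substitution shows that, for any $\vartheta_0$, the unit vector
$$\mathbf{r}_t=(\sin\vartheta_t\sin t,\ -\sin\vartheta_t\cos t,\ \cos\vartheta_t),\qquad\vartheta_t=\vartheta_0+\epsilon t,$$
solves (\ref{A}). Let $\theta=\epsilon T_c<\pi$ and $\vartheta_0=\arccos(1-2\alpha p_0)\leq\theta$. The trajectory leaves $\mathcal{D}_c$ immediately after time $(\theta-\vartheta_0)/\epsilon$. If (\ref{cond}) fails, then $\vartheta_0>\beta\theta$, and this time is less than $(1-\beta)T_c$. For $\vartheta_0=0$ it equals $T_c$.
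\end{IEEEproof}

\subsection{Proof of Theorem \ref{amp}}

\begin{IEEEproof}
By (\ref{B}) and the Cauchy--Schwarz inequality,
$$\dot z_t=-\gamma_t-\big(\epsilon_y(t),\,-\epsilon_x(t),\,\gamma_t\big)\cdot\mathbf{r}_t
\geq-\Gamma-\sqrt{\Gamma^2+\epsilon^2}=-\frac{2p_0}{\widehat T_a}.$$
For $t\leq(1-\beta)\widehat T_a$ this gives $z_t\geq1-2\alpha p_0-2(1-\beta)p_0\geq1-2p_0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{phase}}

\begin{IEEEproof}
By (\ref{C}),
$$-\dot C_t=4\gamma_tC_t+2z_t\big(\epsilon_x(t)y_t-\epsilon_y(t)x_t\big)\leq4\Gamma C_t+2\epsilon|z_t|\sqrt{C_t}.$$
The right side is the quadratic form of $\left(\begin{smallmatrix}4\Gamma&\epsilon\\ \epsilon&0\end{smallmatrix}\right)$ evaluated at $(\sqrt{C_t},|z_t|)$, a vector of length at most one. It is thus at most the largest eigenvalue $\lambda=2\Gamma+\sqrt{4\Gamma^2+\epsilon^2}$. Hence $C_t\geq1-\lambda t\geq\bar C$ for $t\leq\widehat T_p$.

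It remains to compare the periods. If $\epsilon\leq2\Gamma$, then $\lambda\leq(2+2\sqrt2)\Gamma\leq4\sqrt2\,\Gamma$. If $\epsilon>2\Gamma$, put $v=\Gamma^2/\epsilon^2<\frac14$. Then $\lambda^2\leq2\epsilon^2(1+8v)$ and $(1+8v)(1-2v)\leq\frac{25}{16}<2$, so $\lambda^2\leq4\epsilon^4/(\epsilon^2-2\Gamma^2)$. In both cases $\widehat T_p\geq T_p$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{depol}}

\begin{IEEEproof}
This is the argument of \cite{DPR}, included for completeness. By (\ref{D}), $\frac{d}{dt}|\mathbf{r}_t|^2=-8\gamma_t|\mathbf{r}_t|^2$. Hence $2P_t-1=|\mathbf{r}_t|^2\geq e^{-8\Gamma t}\geq2\bar P-1$ for $t\leq T_d$.
\end{IEEEproof}

\section{CONCLUSIONS}\label{Sec5}

The robustness theorem of Dong, Petersen and Rabitz for a closed qubit with bounded Hamiltonian uncertainties follows from the monotonicity of one explicit function that is affine in the state. A resonant transverse field shows that its condition cannot be relaxed. Their decoherence theorems follow from direct estimates on the Bloch ball. Two questions are not addressed here: the design of the corrective pulse, and the largest sampling periods when amplitude or phase damping acts together with Hamiltonian uncertainty.

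\end{document}
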